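\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\spre}{\sigma_{\mathrm{pre}}}
\newcommand{\smid}{\sigma_{\mathrm{mid}}}
\newcommand{\spost}{\sigma_{\mathrm{post}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cond}{cond}

\title{ResNet at Zero: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{li2016} showed that the length $n$ of the shortcuts determines the shape of the loss of a residual network at zero weights. The Hessian there is block Toeplitz for $n=1$, has a condition number independent of depth for $n=2$, and vanishes for $n\ge3$, where zero is stationary to order $n-1$.

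We give a simpler proof of this theorem, under weaker assumptions on the activation functions. One forward pass, using only their first derivatives, gives the leading term of the loss. The order of stationarity is read from this term, and for $n=2$ so are the blocks of the Hessian and its spectrum. No entry of the Hessian is computed.

As a supplement, we prove that for $n=1$ the condition number grows at least linearly with depth unless the off-diagonal blocks vanish.
\end{abstract}

\section{Introduction}

A residual network~\citep{he2015,he2016} is a chain of units, each of which adds a learned correction to its input. How many layers the correction should have is a basic design question. The main theorem of \citet[Theorem~2]{li2016} addresses it by describing the loss at zero weights for every shortcut length.

Their proof, which is the only one we know of, works with individual scalar weights. One lemma determines which mixed partial derivatives can be nonzero, and a second shows that these do not depend on the positions of the units. For shortcuts of length two, the surviving entries are then computed by cases on their indices, and a $d^2\times d^2$ permutation matrix, where $d$ is the width, is constructed to bring the result into a form whose spectrum can be seen.

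Other works expand the loss itself. \citet{jastrzebski2017} write it, to first order, as a sum of inner products between the corrections and the gradients with respect to the hidden states. \citet{dherin2025} expand a chain of residual units in powers of a scale factor, making precise the ensemble picture of \citet{veit2016}. For networks without shortcuts, \citet{jacot2021} and \citet{bantzis2025} replace the loss near zero by its leading homogeneous part. In the linear case without shortcuts, the role of the singular values of the input-output correlation is familiar from \citet{saxe2013}, the Hessian at zero is recorded in \citet{innocenti2024}, and \citet{chitour2018} point out the economy of treating a Hessian as a quadratic form.

We borrow these ideas and claim no novelty for them. Our contribution is to show that they reduce the theorem of \citet{li2016}, nonlinearities included, to a few lines.

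\section{Main results}

The proof has two steps.

\begin{enumerate}
\item Near zero, every unit receives almost the same input, and every activation after a weight matrix is almost linear. Hence
\[
L(\w)=L(0)+c\sum_{r}\langle M,\,W^{r,n}\cdots W^{r,1}\rangle+o(\|\w\|^n)
\]
for a scalar $c$ and a $d\times d$ matrix $M$, neither of which depends on the depth.
\item There is no term of degree $1,\dots,n-1$, which gives the order of stationarity. For $n=2$, the identity $\langle M,VU\rangle=\langle V,MU^T\rangle$ shows that the Hessian is built from copies of the map $U\mapsto cMU^T$, which has the singular values of $cM$.
\end{enumerate}

These steps replace the analysis of higher mixed partial derivatives, the entrywise computation and the permutation matrix. From \citet{li2016} we keep the observation that a zero weight matrix switches its unit off. It gives the block pattern for $n=1$, as it does in their paper, and it lets us avoid any regularity assumption on the first activation of a unit.

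\section{Model}

We use the model and the terminology of \citet{li2016}.

\begin{definition}
An \textit{$n$-shortcut network} with $R$ units has weights $\w=(W^{r,l})$, where $W^{r,l}\in\mathbb{R}^{d\times d}$ for $1\le r\le R$ and $1\le l\le n$. It maps $h_0=x$ to $h_R$ by
\begin{equation}
\label{eq:model}
h_r=h_{r-1}+f_r,\qquad
f_r=\spost\bigl(W^{r,n}\smid(\cdots\smid(W^{r,1}\spre(h_{r-1}))\cdots)\bigr).
\end{equation}
The functions $\spre,\smid,\spost:\mathbb{R}\to\mathbb{R}$ act coordinatewise, and $\smid$ occurs $n-1$ times in each unit.
\end{definition}

Let $\E$ denote the average over a finite training set of pairs $(x,y)\in\mathbb{R}^d\times\mathbb{R}^d$. The loss is $L(\w)=\frac12\E\|h_R-y\|^2$. By the \textit{data values} we mean the finitely many coordinates of the training inputs. Put
\begin{equation}
e=x-y,\qquad z=\spre(x),\qquad M=\E[ez^T]=\Sigma^{X\spre(X)}-\Sigma^{Y\spre(X)},
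\end{equation}
where the last expression is the notation of \citet{li2016}.

Weight matrices are regarded as vectors with the inner product $\langle U,V\rangle=\mathrm{tr}(U^TV)$. The Hessian $H$ is the symmetric matrix of second partial derivatives of $L$ at zero, with the weight matrices ordered first by $r$ and then by $l$. Each of its blocks is a linear map on $d\times d$ matrices. A condition number is the ratio of the largest singular value to the smallest, and is $\infty$ for a singular matrix.

\section{Theoretical study}

\subsection{The loss at the zero initial point}

Two kinds of stationary point will appear.

\begin{definition}
Zero is a \textit{$k$th-order stationary point} if the Taylor polynomial of order $k$ of $L$ there is constant, that is, $L(\w)=L(0)+o(\|\w\|^k)$. It is a \textit{strict saddle point}~\citep{ge2015} if the gradient vanishes there and $H$ has a negative eigenvalue.
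\end{definition}

\begin{assumption}
\label{asm}
$\smid$ and $\spost$ vanish at $0$ and are twice differentiable at $0$.
\end{assumption}

This is weaker than Assumption~3 of \citet{li2016}, which asks for $\max(n-1,2)$ derivatives of all three activations at $0$. We write
\[
c=\spost'(0)\,\smid'(0)^{n-1},
\]
with $c=\spost'(0)$ when $n=1$. The following theorem is proved in Appendix~\ref{app:main}. Like the original statement, it describes the Taylor polynomial and the Hessian whenever they exist. We return to their existence below.

\begin{theorem}[\citealp{li2016}]
\label{thm:main}
Under Assumption~\ref{asm}, the loss of an $n$-shortcut network has the following properties.
\begin{enumerate}
\item For $n\ge2$, zero is an $(n-1)$th-order stationary point. For $n\ge3$, $H=0$.

\item For $n=2$,
\begin{equation}
\label{eq:h2}
H=\mathrm{diag}\left(
\begin{bmatrix}0&A^T\\A&0\end{bmatrix},\dots,
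\begin{bmatrix}0&A^T\\A&0\end{bmatrix}\right),
\qquad A(U)=cMU^T.
\end{equation}
Each of the $d$ singular values $s$ of $M$ contributes $Rd$ pairs of eigenvalues $\pm|c|s$. Unless $c=0$, in which case $H=0$, we have at every depth
\begin{equation}
\label{eq:cond}
\cond(H)=\sqrt{\cond(M^TM)}.
\end{equation}
Zero is a strict saddle point if and only if $cM\ne0$.

\item For $n=1$,
\begin{equation}
\label{eq:h1}
H=\begin{bmatrix}
B&A^T&\cdots&A^T\\
A&B&\ddots&\vdots\\
\vdots&\ddots&\ddots&A^T\\
A&\cdots&A&B
\end{bmatrix},
\end{equation}
with blocks $A$ and $B$ determined by the training set and the activations alone.
\end{enumerate}
\end{theorem}

The degenerate cases left unspecified in the original are thus exactly those with $cM=0$.

For $n\ge2$, the proof shows that $H$ always exists, and that the Taylor expansion exists up to order $n$ if $\spre$ is continuous at the data values. For $n=1$, the chain rule shows that $H$ exists if $\spre$ is twice differentiable at those values.\footnote{Smoothness of $\spre$ at $0$ does not ensure a Taylor expansion. Take $d=1$, $n=R=2$, the single sample $(1,0)$, and $\smid=\spost=\mathrm{id}$. Let $\spre(1)=1$ and $\spre(u)=1/(u-1)$ otherwise. If all weights equal $t\ne0$, the output is $2+t^2$, so $L$ is discontinuous at zero.} ReLU is allowed as $\spre$. In the other two positions, \citet{li2016} propose to replace it by a local polynomial approximation, and Theorem~\ref{thm:main} covers any such replacement that vanishes at $0$.

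Intuitively, a unit moves the signal by $O(\|\w\|^n)$, and any interaction between two units is of smaller order still. For $n\ge2$ the Hessian therefore sees $R$ independent copies of one unit. Only for $n=1$ can it detect an interaction.

\subsection{Growth of the condition number for shortcut $1$}

\citet{li2016} also calculate the blocks in Equation~(\ref{eq:h1}) for linear activations, and refer to Toeplitz theory~\citep{gray2006} for the growth of the condition number. Neither point is part of Theorem~\ref{thm:main} or is needed for it, but both have short direct treatments, given in Appendix~\ref{app:one}.

\begin{theorem}
\label{thm:one}
Let $n=1$ and $R\ge2$, and let $A,B$ be the blocks in Equation~(\ref{eq:h1}).
\begin{enumerate}
\item Suppose $\spre$ is twice differentiable at the data values. With $D=\mathrm{diag}(\spre'(x))$ and $\odot$ the coordinatewise product,
\begin{align*}
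\langle V,A(U)\rangle&=c^2\,\E\bigl[(Vz)^TUz+e^TVDUz\bigr],\\
\langle V,B(U)\rangle&=\E\bigl[c^2(Vz)^TUz+\spost''(0)\,e^T(Vz\odot Uz)\bigr].
\end{align*}
\item If $A\ne0$, then, in the operator norm,
\[
\cond(H)\ge\left\lfloor\frac R2\right\rfloor\frac{\|A\|}{\|A-B\|},
\]
where the right side is $\infty$ if $A=B$.
\end{enumerate}
\end{theorem}

For linear activations, part~1 gives $B(U)=U\,\E[xx^T]$ and $A(U)=B(U)+MU^T$. These are the formulas of \citet{li2016}, written without coordinates.

\appendix

\section{Proofs of theorems}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

All asymptotic notation refers to $\w\to0$, with the architecture and the training set fixed.

\begin{lemma}
\label{lem}
If Assumption~\ref{asm} holds and $\spre$ is continuous at the data values, then
\begin{equation}
\label{eq:expansion}
L(\w)=L(0)+c\sum_{r=1}^R\langle M,\,W^{r,n}\cdots W^{r,1}\rangle+o(\|\w\|^n).
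\end{equation}
\end{lemma}

\begin{proof}
Fix a sample. By continuity, each $h_r$ in turn tends to $x$, so $\spre(h_{r-1})=z+o(1)$. Follow this vector through Equation~(\ref{eq:model}). Each weight matrix contributes a factor $O(\|\w\|)$, and each later activation satisfies $\sigma(v)=\sigma'(0)v+o(\|v\|)$. Therefore
\begin{equation}
\label{eq:unit}
f_r=c\,W^{r,n}\cdots W^{r,1}z+o(\|\w\|^n).
\end{equation}
Since $h_R-y=e+\sum_rf_r$,
\[
\tfrac12\|h_R-y\|^2=\tfrac12\|e\|^2+c\sum_r e^TW^{r,n}\cdots W^{r,1}z+o(\|\w\|^n).
\]
Now average over the samples, using $e^TWz=\langle ez^T,W\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A unit containing a zero matrix is the identity, because $\smid(0)=\spost(0)=0$.

In parts 1 and 2 we may take $\spre$ to be smooth. Indeed, an entry of $H$, or a Taylor coefficient of degree less than $n$, is found by varying at most $n$ scalar weights. At most one unit then differs from the identity, and its input is $x$. So these numbers, like $M$ and $c$, are unchanged when $\spre$ is replaced by a polynomial agreeing with it at the data values. Now Lemma~\ref{lem} applies, and $L$ is twice differentiable at zero, so its quadratic term is $\frac12\langle\w,H\w\rangle$.

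\begin{enumerate}
\item Equation~(\ref{eq:expansion}) has no terms of degree $1,\dots,n-1$. For $n\ge3$ this includes the quadratic term.

\item Since $c\langle M,VU\rangle=\langle V,cMU^T\rangle$, the quadratic term is $\sum_r\langle W^{r,2},A(W^{r,1})\rangle$. This is Equation~(\ref{eq:h2}).

The map $A$ transposes its argument, which is an isometry, and then applies $cM$ to each of the $d$ columns. Its singular values are therefore those of $cM$, each repeated $d$ times. A singular pair $Au=\lambda v$, $A^Tv=\lambda u$ gives eigenvectors $(u,\pm v)$ with eigenvalues $\pm\lambda$ in each of the $R$ diagonal blocks, and this accounts for the whole spectrum. Hence $H$ has a negative eigenvalue exactly when $cM\ne0$, and for $c\ne0$ we get $\cond(H)=\cond(M)=\sqrt{\cond(M^TM)}$.

\item The $(r,s)$ block of $H$ is found with all units other than $r$ and $s$ set to zero, which deletes them. For $r=s$ it is thus the Hessian $B$ of the one-unit network, and for $r>s$ it is the lower left block $A$ for the two-unit network. Symmetry gives the remaining blocks.\qedhere
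\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\label{app:one}

\begin{proof}
We take the two parts in order.
\begin{enumerate}
\item Write $W^r=W^{r,1}$. Equation~(\ref{eq:unit}) gives $\spre(h_{r-1})=z+cD\sum_{s<r}W^sz+o(\|\w\|)$. Substituting this into Equation~(\ref{eq:model}),
\[
f_r=cW^rz+\tfrac12\spost''(0)\,(W^rz\odot W^rz)+c^2\sum_{s<r}W^rDW^sz+o(\|\w\|^2).
\]
The quadratic term of $\frac12\E\|e+\sum_rf_r\|^2$ is therefore
\[
\tfrac12\sum_r\langle W^r,B(W^r)\rangle+\sum_{s<r}\langle W^r,A(W^s)\rangle,
\]
with $A$ and the symmetric map $B$ as stated.

\item Let $k=\lfloor R/2\rfloor$. The lower left corner of $H$ is a $k\times k$ array of copies of $A$, so $\|H\|\ge k\|A\|$. On the other hand, $H$ maps $(v,-v,0,\dots,0)$ to
\[
\bigl((B-A)^Tv,\ (A-B)v,\ 0,\dots,0\bigr),
\]
so its smallest singular value is at most $\|A-B\|$. Dividing gives the bound.\qedhere
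\end{enumerate}
\end{proof}

\end{document}
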